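# Universally Truthful Auctions Earning 0.618 of the First-Best Revenue for Automated Bidding with Public Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers in automated bidding maximize cumulative value under a private budget and a private return on investment (ROI) target, while their values for impressions are public. Xing et al. (2023) gave a family of truthful auctions for this model, without a worst-case guarantee. To our knowledge, the best guarantee published since is one half of the first-best revenue. We design a randomized auction with fractional allocations whose expected revenue is at least $(\sqrt5-1)/2-\varepsilon\approx0.618$ of the first-best on every instance. The auction is universally truthful: it is truthful for each value of its random seed, with the constraints evaluated for that seed. The idea is to restrict each bidder's spending in a market equilibrium to a randomly shifted geometric grid. For additive values over $m$ items, other parameters give a fraction $0.7-\varepsilon$, up to an additive loss of $m$ times the largest budget. We also prove that no universally truthful auction guarantees $0.737$, even with one item and negligible individual budgets.

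## 1 Introduction

Many advertisers now delegate bidding to the platform. They submit a budget and an ROI target for a whole campaign, and the platform predicts the value of each impression and allocates on their behalf. Xing et al. [2023] modelled this as an auction with public values and two private constraints per bidder. They studied its truthfulness conditions and proved that a family of rank score auctions is truthful (their Theorem 4.1).

A basic question is how much revenue truthfulness costs, compared with the *first-best* revenue of a seller who knows all constraints. The rank score auctions were evaluated experimentally, and they have no constant worst-case ratio. They sell each item to at most one bidder. With one item of value 1 and $n$ bidders of budget $1/n$ and ROI target 1, they therefore earn at most $1/n$ of the first-best. Liu, Shen and Wang [2026] obtained the ratio $1/2$ with a deterministic market-clearing mechanism, and showed that this ratio is tight for it.

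Market clearing loses revenue because a bidder with a loose ROI target receives far more than she needs to justify paying her budget. Shading her budget would free impressions for others. A fixed shading factor, however, can be undone by overstating the budget.

In this work, we shade budgets by *rounding them down to a geometric grid with a random offset*. A bidder cannot profit from claiming the next grid point, since she would have to pay at least that amount to use it. Rounding frees supply from bidders limited by budget, but wastes supply on bidders limited by ROI. The two effects balance at $\varphi=(\sqrt5-1)/2$. Our contributions, all for public values and fractional allocations, are as follows.

- We give a universally truthful auction whose expected revenue is at least $\varphi-\varepsilon$ times the first-best (Theorems 4.1 and 5.2). It needs no prior and no large-market assumption. It applies whenever the attainable value vectors form a compact, convex, downward-closed set.
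- For additive values over $m$ items, we obtain the fraction $0.7-\varepsilon$ in expectation, less $m$ times the largest budget (Theorem 5.4).
- We show that no universally truthful auction guarantees the fraction $0.737$, even for one item and negligible individual budgets (Theorem 5.5).

Our guarantees hold in expectation over a seed that can be published before bidding. We do not claim a better worst-case ratio for mechanisms without a seed.

## 2 Preliminaries

We first recall the model of Xing et al. [2023], and then define the benchmark and the role of randomness.

### 2.1 Auction Model

There are $n$ bidders and $m$ items, with public values $v_{i,j}\ge0$. An allocation gives bidder $i$ a fraction $a_{i,j}\ge 0$ of item $j$, where $\sum_i a_{i,j}\le1$. Her cumulative value is $v_i=\sum_jv_{i,j}a_{i,j}$. We call this the *additive model*.

Our main theorem uses only the set $P\subseteq\mathbb R^n_{\ge0}$ of attainable vectors $(v_1,\dots,v_n)$. A *convex environment* is any public, nonempty, compact, convex and downward-closed set $P$. The additive model is one example. Fractional multi-slot allocation with free disposal is another. We fix $\bar v>0$ with $P\subseteq[0,\bar v]^n$.

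Bidder $i$ has a private budget $B_i>0$ and a private ROI target $R_i>0$. (A bidder reporting a zero budget can simply be left out.) We write $\tau_i=1/R_i$ for the most she will pay per unit of value. An outcome with value $v_i$ and payment $p_i$ is *affordable* for her if
$$p_i\le\min(B_i,\tau_iv_i).$$
Her utility is $v_i$ for an affordable outcome and $-\infty$ otherwise.

**Definition 2.1.** A mechanism is a measurable map from reports to a vector in $P$ and payments. It is *truthful* if, whatever the others report, a bidder's true report gives her an affordable outcome and no other report gives her higher utility.

These are the conditions of individual rationality and dominant-strategy incentive compatibility used by Xing et al.

### 2.2 Random Seeds and the Benchmark

**Definition 2.2.** A randomized mechanism is *universally truthful* if it draws a seed independently of the reports and is truthful for every value of the seed.

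Constraints are thus evaluated for the realized seed, and are not averaged over seeds. The randomly drawn rank scores in the experiments of Xing et al. are a seed in this sense.

The *liquid welfare* of $v\in P$ is $\sum_i\min(B_i,\tau_iv_i)$. Its maximum is the first-best revenue,
$$\mathrm{OPT}=\max_{v\in P}\sum_i\min(B_i,\tau_iv_i).$$
We write $\mathrm{Rev}=\sum_ip_i$ for the revenue under true reports.

## 3 Characterization of the Underlying Market

Our auction repeatedly solves one market program, whose properties we collect in this section. Detailed proofs for this and later sections are in the appendix.

### 3.1 Conditions for Market Optimality

Fix $\eta\in(0,1/2]$ and weights $w_i\in(0,1]$, and let $\psi(u)=1-\eta u/\bar v$. Each bidder enters the market with a *claim* $(b_i,\tau_i)$, where $b_i>0$ need not equal her budget. The market solves
$$\max_{z\in P}\ \sum_iw_i\int_0^{z_i}\psi(u)\min\Big(\tau_i,\frac{b_i}{u}\Big)\,du.\tag{1}$$

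With $\eta=0$ and unit weights, this is a form of the Eisenberg–Gale program for first-price pacing [Conitzer et al., 2022; Liu et al., 2026]. The factor $\psi$ makes the objective strictly concave. Hence the solution $z$ is unique, and there are no ties for a bidder to exploit.

With the convention $b/0=\infty$, define the *unit price* and the *spending* of bidder $i$ by
$$\beta_i=\min(\tau_i,b_i/z_i),\qquad s_i=\beta_iz_i=\min(b_i,\tau_iz_i).$$
The objective is concave and continuously differentiable. So $z\in P$ solves (1) if and only if
$$\sum_iw_i\psi(z_i)\beta_i\,(z_i'-z_i)\le0\quad\text{for all }z'\in P.\tag{2}$$

Condition (2) splits the benchmark into one term per bidder. This is the usual charging argument for liquid welfare, applied to arbitrary claimed budgets.

**Lemma 3.1.** Suppose all weights lie in $[1-\delta,1]$ and the claims use the true $\tau_i$. For any claimed budgets,
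$$(1-\delta-\eta)\,\mathrm{OPT}\le\sum_iD_i,\qquad\text{where } D_i=s_i+\Big(1-\frac{\beta_i}{\tau_i}\Big)B_i.$$

### 3.2 Structures of a Single Bidder's Outcome

Fix the weights and the claims of all bidders but one. Write $z(b,\tau)$, $\beta(b,\tau)$ and $s(b,\tau)$ for the remaining bidder's value, unit price and spending under the claim $(b,\tau)$. She faces an increasing supply curve, which has three consequences.

**Lemma 3.2.**

1. Both $z(b,\tau)$ and $\beta(b,\tau)$ are non-decreasing in $b$.
2. There is a finite threshold $S(\tau)\ge0$ with $s(b,\tau)=\min(b,S(\tau))$. For $b\ge S(\tau)$, we have $\beta(b,\tau)=\tau$ and $\tau z(b,\tau)=S(\tau)$.
3. If $s(b,\tau')=b$ and $b\le\tau z(b,\tau')$, then $z(b,\tau)\ge z(b,\tau')$ and $b\le S(\tau)$.

The threshold $S(\tau)$ expresses the ROI constraint as a limit on spending. It plays the converse role to the critical ROI of Xing et al., which expresses the budget as an ROI.

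## 4 Truthful Auction Design

Fix $\gamma>1$ and an offset $\theta_i\in[0,1)$ for each bidder. Her *grid* is $\{\gamma^{k+\theta_i}:k\in\mathbb Z\}$. For $x>0$, let $\lfloor x\rfloor_i$ be the largest point of this grid not exceeding $x$.

> **Algorithm 1: The Grid Auction**
>
> **Input:** reports $(B_i,R_i)$; parameters $\gamma,\eta$; a seed $(\theta_i,w_i)_{i\in[n]}$.
>
> **Output:** values $v_i$ and payments $p_i$.
>
> 1. Set $\tau_i\gets1/R_i$ and $b_i\gets\lfloor B_i\rfloor_i$ for all $i$.
> 2. Solve (1) for the claims $(b_i,\tau_i)$, obtaining $z_i,\beta_i,s_i$.
> 3. For each $i$ with $s_i=0$, set $v_i\gets0$.
> 4. For each $i$ with $s_i>0$, set $\sigma_i\gets\lfloor s_i\rfloor_i$. Solve (1) with her claim replaced by $(\sigma_i,\tau_i)$ and all other claims as in Line 2. Let $v_i$ be her value in this solution.
> 5. Charge $p_i\gets\min(B_i,\tau_iv_i)$ for all $i$.

Line 1 shades the budgets. Line 4 changes the outcome only for a bidder whose ROI target stops her spending between two grid points. Without this step, a bidder whose budget also lies between those points could gain by reporting the higher one. Line 5 is the maximum payment rule of Xing et al. It uses the *unrounded* budget, so a bidder with a loose ROI target still pays in full.

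The algorithm solves at most $n+1$ concave programs, which we assume are solved exactly. In the additive model, a bidder with $z_i>0$ receives her bundle from Line 2 scaled by $v_i/z_i$.

**Theorem 4.1.** In every convex environment, for all parameters and every seed, Algorithm 1 outputs a vector in $P$ and is truthful. Its revenue equals its liquid welfare.

The proof shows that a bidder effectively faces a menu with one offer per grid point, and that her true report selects the best offer she can afford.

## 5 Revenue Analysis

From now on, the offsets are independent and uniform on $[0,1)$, and independent of the weights. Then $\lfloor x\rfloor_i$ has density $1/(u\ln\gamma)$ on $u\in(x/\gamma,x]$, so
$$\mathbb E\lfloor x\rfloor_i=\mu(\gamma)\,x,\qquad\mu(\gamma)=\frac{1-1/\gamma}{\ln\gamma}.$$
The function $\mu$ is continuous and decreasing, with $\mu(2.8)>0.624$ and $\mu(2.9)<0.616$. Hence a unique $\gamma_*\in(2.8,2.9)$ satisfies $\mu(\gamma_*)=\varphi$.

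### 5.1 General Markets

By Lemma 3.1, it suffices to compare each bidder's payment with $D_i$. Two extreme cases suggest the right grid.

- A bidder with a very loose ROI target pays $B_i$, while $\mathbb ED_i$ is about $(1+\mu)B_i$.
- A bidder with a very large budget has $D_i=s_i$, and rounding may reduce her expected payment to about $\mu s_i$.

The ratios $1/(1+\mu)$ and $\mu$ agree at $\mu=\varphi$. Our key lemma shows that no other type and no other supply curve is worse.

**Lemma 5.1.** Fix the reports, the weights and all offsets except $\theta_i$. Let $z_i$ and $D_i$ refer to the market in Line 2. Taking expectations over $\theta_i$:

1. If $\gamma=\gamma_*$, then $\mathbb E\,p_i\ge\varphi\,\mathbb ED_i$.
2. If $\gamma=8$, then $\mathbb E\min(B_i,\tau_iz_i)\ge0.7\,\mathbb ED_i$.

**Theorem 5.2 (Main theorem).** In every convex environment, Algorithm 1 with $\gamma=\gamma_*$ and unit weights is universally truthful. For every type profile, it satisfies
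$$\mathbb E[\mathrm{Rev}]\ \ge\ (1-\eta)\,\frac{\sqrt5-1}{2}\ \mathrm{OPT}.$$
In particular, $\eta=10^{-5}$ gives a ratio above $0.618$.

A platform that has a prior over types, as one that tunes rank scores does, can dispense with the randomness.

**Corollary 5.3.** For every convex environment and every prior on type profiles with $\mathbb E[\mathrm{OPT}]<\infty$, possibly correlated, some fixed seed gives a truthful auction with expected revenue at least $(1-\eta)\varphi\,\mathbb E[\mathrm{OPT}]$.

### 5.2 Large Markets

Part 2 of Lemma 5.1 shows that a coarser grid would do better if Line 4 caused no loss. In the additive model, slightly perturbed weights ensure that, with high probability, Line 4 affects at most one bidder per item.

**Theorem 5.4.** Consider the additive model and let $\varepsilon\in(0,0.7)$. Set $\gamma=8$, $\delta=\varepsilon/3$ and $\eta=\delta^2/(2n^2m)$. Draw the $\ln w_i$ independently and uniformly from $[-\delta,0]$. Then Algorithm 1 is universally truthful, and for every type profile
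$$\mathbb E[\mathrm{Rev}]\ \ge\ (0.7-\varepsilon)\,\mathrm{OPT}-m\max_iB_i.$$

Items with proportional value vectors can be merged. The bound is therefore useful when many small bidders compete for a limited number of kinds of impressions.

### 5.3 Limits of Truthful Auctions

The constant $0.7$ is within $0.037$ of the best possible in that regime.

**Theorem 5.5.** There is a constant $\rho<0.737$ with the following property. For every $\zeta>0$, there are an additive instance with one item and a prior with i.i.d. types such that:

1. $\max_iB_i\le\zeta\,\mathrm{OPT}$ on every profile in the support;
2. every universally truthful mechanism, even one that knows the prior, has $\mathbb E[\mathrm{Rev}]\le\rho\,\mathbb E[\mathrm{OPT}]$.

Thus the best worst-case ratio of universally truthful auctions lies in $[\varphi,0.737)$. The upper bound covers every truthful mechanism in the sense of Definition 2.1. It does not cover mechanisms whose incentives rely on keeping a seed secret.

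## 6 Related Work

Balseiro et al. [2022] studied optimal auctions for value maximizers with public budgets and private ROI targets. Xing et al. [2023] made both constraints private, and we use their model and payment rule. Lu, Xu and Zhang [2023] studied worst-case approximation of the first-best. For additive bidders and several items, they obtained a constant ratio in large markets with fully private types, and a ratio $\Omega(1/\sqrt n)$ when only ROI targets are private.

The closest result is the ratio $1/2$ of Liu, Shen and Wang [2026]. Their mechanism builds on the program of Eisenberg and Gale [1959] and is closely related to first-price pacing equilibria [Conitzer et al., 2022]. The incentive properties of first-price auctions with uniform bidding were studied by Alimohammadi et al. [2023]. Afiouni and Kroer [2026] extended the convex program to general convex allocation sets, and proved a tight liquid welfare ratio of $1/2$ for pacing in bid-maximizing pay-your-bid mechanisms. Program (1) and Lemma 3.1 adapt this line of work, whose charging argument also appears in Aggarwal et al. [2019]. Mehta [2022] showed that randomization improves the efficiency of auto-bidding equilibria with two bidders.

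Liquid welfare is due to Dobzinski and Paes Leme [2014], who proved that truthful auctions for quasi-linear bidders with budgets cannot exceed the fraction $3/4$. Lu and Xiao [2015] attained the fraction $\varphi$ for such bidders, with one divisible good and *public* budgets. The constant is the same as ours, but the incentive model and the mechanism differ.

Several of our tools are borrowed. Randomly shifted geometric rounding underlies the consensus estimates of Goldberg and Hartline [2003], where it makes different bidders' estimates agree. We use it instead to shade budgets. Cole et al. [2013] obtained truthfulness by discarding part of an Eisenberg–Gale allocation. Perturbing an instance to limit ties is standard in online allocation [Devanur and Hayes, 2009].

## 7 Conclusion

For value maximizers with public values and private budgets and ROI targets, random geometric spending levels raise the guarantee from $1/2$ to $0.618$ of the first-best revenue, in expectation and under universal truthfulness. We have not determined the optimal constant, which is below $0.737$. With $\gamma=8$, the allocation in Line 2 already has expected liquid welfare at least $0.7(1-\delta-\eta)\,\mathrm{OPT}$ in every convex environment. A natural next step is therefore to resell, truthfully, the supply discarded in Line 4.

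## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 3.1

Since $P$ is downward closed, there is an optimal $z^*\in P$ with $\ell_i:=\tau_iz_i^*\le B_i$ for all $i$. Then $\sum_i\ell_i=\mathrm{OPT}$. Let $\kappa_i=\beta_i/\tau_i\in(0,1]$.

We have $1-\delta-\eta\le w_i\psi(z_i)\le1$, so (2) with $z'=z^*$ gives
$$(1-\delta-\eta)\sum_i\kappa_i\ell_i\le\sum_is_i.$$
As $\sum_i\kappa_i\ell_i\le\mathrm{OPT}$, this implies $\sum_i\kappa_i\ell_i\le\sum_is_i+(\delta+\eta)\mathrm{OPT}$. Adding $\sum_i(1-\kappa_i)\ell_i\le\sum_i(1-\kappa_i)B_i$ proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Consider two claims of bidder $i$, with market solutions $z$ and $z'$. Applying (2) to each solution against the other and adding gives
$$\sum_kw_k\big(\psi(z_k)\beta_k-\psi(z_k')\beta_k'\big)(z_k-z_k')\ge0.$$
Each term with $k\ne i$ is non-positive, because $\psi(u)\min(\tau_k,b_k/u)$ decreases in $u$. So the term of bidder $i$ is non-negative. Since unit prices are positive and $\psi$ is positive and strictly decreasing,
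$$z_i>z_i'\ \Longrightarrow\ \beta_i>\beta_i'.\tag{3}$$

*Part 1.* Take claims $(b,\tau)$ and $(b',\tau)$ with $b\le b'$. If $z_i>z_i'$, then $\beta_i=\min(\tau,b/z_i)\le\min(\tau,b'/z_i')=\beta_i'$, contradicting (3). Hence $z_i\le z_i'$. The inequality $\beta_i\le\beta_i'$ follows from (3) if $z_i<z_i'$, and from the definition if $z_i=z_i'$.

*Part 2.* Let $z^0$ be the solution for the claim $(\tau\bar v,\tau)$, under which the unit price is always $\tau$. Put $S(\tau)=\tau z_i^0$.

If $b\ge S(\tau)$, then $\min(\tau,b/z_i^0)=\tau$. So $z^0$ satisfies (2) for the claim $(b,\tau)$ and is its solution.

Now let $b<S(\tau)$, and suppose $s(b,\tau)<b$. Then $\beta(b,\tau)=\tau$, so the solution for $(b,\tau)$ satisfies (2) for $(\tau\bar v,\tau)$ and equals $z^0$. This gives $S(\tau)=s(b,\tau)<b$, a contradiction.

*Part 3.* The assumptions give $\beta(b,\tau')=b/z(b,\tau')\le\tau$. If $z(b,\tau)<z(b,\tau')$, then
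$$\beta(b,\tau)=\min\big(\tau,b/z(b,\tau)\big)\ge\beta(b,\tau'),$$
contradicting (3). So $z(b,\tau)\ge z(b,\tau')$ and $\tau z(b,\tau)\ge b$. Therefore $s(b,\tau)=b$, and Part 2 gives $b\le S(\tau)$. ∎

### A.3 Proof of Theorem 4.1

Since $\sigma_i\le b_i$, Lemma 3.2(1) gives $v_i\le z_i$. Hence $v\in P$ by downward closure. Line 5 makes each outcome affordable for the reported type, and makes revenue equal to liquid welfare.

Fix a bidder, the seed and the other reports. The other claims do not depend on her report, so the same functions $z(\cdot,\cdot)$ and $S(\cdot)$ apply to all her reports. By Lemma 3.2(2), a report $(B,\tau)$ gives her value zero if $S(\tau)=0$. Otherwise it gives her $z(\sigma,\tau)$, where
$$\sigma=\lfloor\min(B,S(\tau))\rfloor_i.\tag{4}$$
In that case $\sigma\le B$ and $s(\sigma,\tau)=\sigma$. Thus $\sigma\le\tau z(\sigma,\tau)$, and her payment is at least $\sigma$.

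Let $(B,\tau)$ be her true type. Suppose a report $(B',\tau')$ yields grid point $\sigma'$, value $v'=z(\sigma',\tau')>0$ and payment $p'$, and that she can afford this outcome. Then
$$\sigma'\le p'\le\min(B,\tau v').$$
Lemma 3.2(3) gives $z(\sigma',\tau)\ge v'$ and $\sigma'\le S(\tau)$. So $\sigma'$ is a grid point not exceeding $\min(B,S(\tau))$, and (4) gives $\sigma'\le\sigma$. Therefore $z(\sigma,\tau)\ge z(\sigma',\tau)\ge v'$, and the misreport does not help. ∎

### A.4 Proof of Lemma 5.1

We measure money in units of $B_i$. Define
$$f(y)=\frac{\tau_i\,z(yB_i,\tau_i)}{B_i},\qquad\kappa(y)=\frac{\beta(yB_i,\tau_i)}{\tau_i},\qquad S=\frac{S(\tau_i)}{B_i}.$$
None of these depends on $\theta_i$. By Lemma 3.2:

- $f$ and $\kappa$ are non-decreasing, and $0<\kappa\le1$;
- for $y\le S$, we have $\kappa(y)f(y)=y$ and $y\le f(y)\le S$;
- for $y\ge S$, we have $f(y)=S$ and $\kappa(y)=1$.

The rescaled grid again has a uniform offset. Write $\lfloor\cdot\rfloor$ for rounding down to it, and let $Y=\lfloor1\rfloor$. In these units, $D_i$ becomes
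$$D=\min(Y,S)+1-\kappa(Y).$$

#### Part 1

Here $\gamma=\gamma_*\in(2.8,2.9)$ and $\mu=\varphi$, and we use $\varphi+\varphi^2=1$. If $S=0$, then $p=D=0$. Two cases remain.

**Case $S\ge1$.** By (4), $p=\min(1,f(Y))$. Also
$$\varphi\,\mathbb ED=\varphi\big(\varphi+1-\mathbb E\kappa(Y)\big)=1-\varphi\,\mathbb E\kappa(Y).$$
So we must show $\mathbb EA(Y)\ge1$, where $A(y)=\min(1,f(y))+\varphi\kappa(y)$.

This is immediate if $f\ge1$ on $(1/\gamma,1]$. Otherwise choose $y_0$ in that interval with $f(y_0)<1$, and consider any $y\in(1/\gamma,1]$.

- If $f(y)\ge1$, then $y>y_0$. So $\kappa(y)\ge y_0/f(y_0)>1/\gamma$, and $A(y)>1+\varphi/\gamma>1.2$.
- If $f(y)<1$, then $A(y)=f(y)+\varphi y/f(y)\ge2\sqrt{\varphi y}$.

Now $2\sqrt{\varphi Y}>0.92$ always, and $2\sqrt{\varphi Y}>1.2$ when $Y\ge\gamma^{-1/2}$. The latter event has probability $1/2$. Hence $\mathbb EA(Y)\ge(0.92+1.2)/2>1$.

**Case $0<S<1$.** Let $Z=\lfloor S\rfloor$, so that $p=f(Z)$ and $\mathbb EZ=\varphi S$. For $0<x\le S$, put $d(x)=f(x)-x\ge0$. Then $1-\kappa(x)=d(x)/f(x)$, and $d(x)/x=1/\kappa(x)-1$ is non-increasing.

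If $Z\le1/\gamma$, the next grid point $\gamma Z$ lies in $(S,1]$, so $Y>S$ and $D=S$. If $Z>1/\gamma$, then $Y=Z$ and $D=Z+d(Z)/f(Z)$. Substituting $\varphi S=\mathbb EZ$ gives $\mathbb Ep-\varphi\,\mathbb ED=\mathbb E\,g(Z)$, where
$$g(x)=\begin{cases}d(x),&x\le1/\gamma,\\[2pt] d(x)\big(1-\varphi/f(x)\big)+\varphi(S-x),&x>1/\gamma.\end{cases}$$

Since $S-x\ge d(x)$, for $x>1/\gamma$ we have
$$g(x)\ge d(x)\big(1+\varphi-\varphi/f(x)\big).\tag{5}$$
As $\varphi/(1+\varphi)=\varphi^2$, the value $g(x)$ can be negative only if
$$1/\gamma<x\le f(x)<\varphi^2.$$
Call such a point *bad*. We have $1/\gamma>0.344$ and $\varphi^2<0.382$. So the bad points lie in an interval of length less than $0.04$, and they satisfy $d(x)<0.04$ and $\varphi/f(x)<\varphi\gamma<1.8$.

- If $S\le1/\gamma$, there are no bad points.
- If $S\ge1/2$, every bad point has $g(x)\ge-0.04\cdot0.8+\varphi(0.5-0.382)>0$.
- If $1/\gamma<S<1/2$, put $c=\gamma\,d(1/\gamma)\ge0$. By (5) and the monotonicity of $d(x)/x$, bad points have $g(x)\ge-0.2\,d(x)\ge-0.2\,cx$. On the interval $(1/(2\gamma),1/\gamma]\subseteq(S/\gamma,S]$, we have $g(x)\ge cx$. Therefore
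$$\ln\gamma\cdot\mathbb E\,g(Z)=\int_{S/\gamma}^S\frac{g(x)}x\,dx\ge c\Big(\frac1{2\gamma}-0.2\cdot0.04\Big)\ge0.$$

In every case $\mathbb E\,g(Z)\ge0$, which proves Part 1.

#### Part 2

Let $\gamma=8$ and $\lambda=0.7$. We must show that
$$\Delta:=\int_{1/8}^1\Big(\min(1,f(y))+\lambda\kappa(y)-\lambda\min(y,S)-\lambda\Big)\frac{dy}y\ \ge\ 0.$$
For $r\in[1/8,1]$, define
$$I_1(r)=\int_{1/8}^r\big(2\sqrt{\lambda y}-1\big)\frac{dy}y=4\sqrt\lambda\big(\sqrt r-\sqrt{1/8}\big)-\ln(8r),$$
$$I_2(r)=\int_{1/8}^r\big(2\sqrt{\lambda y}-\lambda y-\lambda\big)\frac{dy}y=4\sqrt\lambda\big(\sqrt r-\sqrt{1/8}\big)-\lambda\big(r-\tfrac18\big)-\lambda\ln(8r).$$
Put $c_0=(1-\lambda)\ln8-7\lambda/8>0.011$, and let
$$F_1(r)=c_0+I_1(r)+\lambda r\ln\tfrac1r,\qquad F_2(r)=I_2(r)+(1-\lambda)r\ln\tfrac1r.$$

**Case $S\ge1$.** Here
$$\Delta=c_0+\int_{1/8}^1\big(\min(1,f(y))+\lambda\kappa(y)-1\big)\frac{dy}y.$$
Since $f(1)\ge1$, we may set $r=\inf\{y\in[1/8,1]:f(y)\ge1\}$. If $r=1/8$, then $\Delta\ge c_0$.

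Otherwise, for $y<r$ the bracket is at least $2\sqrt{\lambda y}-1$, and $\kappa(y)=y/f(y)>y$. By monotonicity, $\kappa(y)\ge r$ for $y>r$, so there the bracket is at least $\lambda r$. Hence $\Delta\ge F_1(r)$.

**Case $S<1$.** The bracket in the definition of $\Delta$ equals $(1-\lambda)S$ for $y\ge S$. For $y<S$, it is at least $2\sqrt{\lambda y}-\lambda y-\lambda$. So $\Delta\ge0$ if $S\le1/8$, and $\Delta\ge F_2(S)$ otherwise.

**Positivity of $F_1$ and $F_2$.** The brackets in $I_1$ and $I_2$ increase on $(0,1]$. They vanish at $5/14$ and at $(1-\sqrt{0.3})^2/0.7=0.292\ldots$, respectively. Each $I_k$ therefore decreases up to that point and increases afterwards. The function $r\ln(1/r)$ is concave, so its minimum on an interval is at an endpoint. Evaluating the closed forms gives these lower bounds.

| Range of $r$ | $r\ln(1/r)$ | $I_1(r)$ | $I_2(r)$ |
|---|---|---|---|
| $[1/8,\,0.21]$ | $0.259$ | $-0.169$ | $-0.073$ |
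| $[0.21,\,0.55]$ | $0.327$ | $-0.234$ | $-0.086$ |

Both rows give $F_1>0$ and $F_2>0$. On $[0.55,1]$ both functions are concave, because
$$r^2F_1''(r)=1-\sqrt{\lambda r}-\lambda r<0,\qquad r^2F_2''(r)=\lambda-\sqrt{\lambda r}-(1-\lambda)r<0.$$
They are positive at $0.55$ by the table, and positive at $1$ since $I_1(1)>0.08$ and $I_2(1)>0.09$. Hence they are positive on all of $[1/8,1]$. ∎

### A.5 Proofs of Theorem 5.2 and Corollary 5.3

Universal truthfulness is Theorem 4.1. The offsets are independent, so we may average Lemma 5.1(1) over the other offsets and sum over the bidders. Lemma 3.1 with $\delta=0$ then gives
$$\mathbb E[\mathrm{Rev}]\ge\varphi\,\mathbb E\sum_iD_i\ge\varphi(1-\eta)\,\mathrm{OPT}.$$
For the corollary, average this inequality over the prior and exchange the two expectations. Some seed does at least as well as the average. ∎

### A.6 Proof of Theorem 5.4

Universal truthfulness is again Theorem 4.1. Let $\hat p_i=\min(B_i,\tau_iz_i)$. The weights lie in $[1-\delta,1]$, so Lemmas 3.1 and 5.1(2) give
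$$\mathbb E\sum_i\hat p_i\ge0.7(1-\delta-\eta)\,\mathrm{OPT}.$$

Call bidder $i$ *short* if $0<s_i<b_i$. A bidder who is not short has $v_i=z_i$, and so $p_i=\hat p_i$. A short bidder has $\beta_i=\tau_i$ and $z_i>0$.

Take any allocation $(a_{i,j})$ realizing $z$, and put $h_i=w_i\psi(z_i)\beta_i$. By (2), this allocation maximizes $\sum_{i,j}h_iv_{i,j}a_{i,j}$. Thus $a_{i,j}>0$ implies $h_iv_{i,j}=\max_kh_kv_{k,j}$.

If more than $m$ bidders are short, then two of them, $i$ and $k$, hold parts of the same item $j$, with $v_{i,j},v_{k,j}>0$. The equality $h_iv_{i,j}=h_kv_{k,j}$ implies
$$\Big|\ln w_i-\ln w_k+\ln\frac{\tau_iv_{i,j}}{\tau_kv_{k,j}}\Big|\le-\ln(1-\eta)\le2\eta.$$
For fixed $i,k,j$, this has probability at most $4\eta/\delta$. There are at most $n^2m/2$ choices of a pair and an item. So more than $m$ bidders are short with probability at most $2n^2m\eta/\delta=\delta$.

On that event, the loss $\sum_i(\hat p_i-p_i)$ is at most $\sum_i\hat p_i\le\mathrm{OPT}$. Otherwise it is at most $m\max_iB_i$. Therefore
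$$\mathbb E[\mathrm{Rev}]\ge\big(0.7(1-\delta-\eta)-\delta\big)\mathrm{OPT}-m\max_iB_i.$$
Since $\eta\le\delta=\varepsilon/3$, the theorem follows. ∎

### A.7 Proof of Theorem 5.5

By averaging over the seed, it suffices to consider truthful mechanisms. We use one fact repeatedly: if one type can afford the outcome of another type, then it receives at least as much value.

**Step 1: the prior.** Let $r_1=0.4$ and $r_2=0.737$. For $x\in[r_1,r_2]$, put
$$M(x)=\frac{K-\ln(1-x)}x-1,\qquad K=\tfrac23+\ln0.6.$$
Then $M(r_1)=2/3=r_1/(1-r_1)$ and $(xM(x))'=x/(1-x)$. Since $x/(1-x)$ is increasing, integration gives $xM(x)\le x^2/(1-x)$. Thus
$$(1-x)\big(M(x)+xM'(x)\big)=x,\qquad(1-x)M(x)\le x,\tag{6}$$
and together these give $M'\ge0$.

Fix a small $r_0\in(0,r_1)$ and a large $L$. Let $\nu$ be the measure with mass $1$ at $r_0$, mass $2/3$ at $r_1$, and density $M'$ on $(r_1,r_2]$. Its total mass is $N=1+M(r_2)$.

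Each bidder draws $R$ from $\nu/N$. Independently, she draws $B$ with density $C/B^2$ on $[1,e^L]$, where $C$ is the normalizing constant. Then $\mathbb EB=CL$.

**Step 2: the instance.** Every bidder has value $Q=n\,\mathbb EB\,\mathbb ER$ for the single item, so feasibility means $\sum_iv_i\le Q$. Consider the allocation
$$v_i=B_iR_i\min\Big(1,\frac{Q}{\sum_kB_kR_k}\Big).$$
By the law of large numbers and boundedness of the types, it shows that $\mathbb E[\mathrm{OPT}]\ge(1-o(1))\,n\,\mathbb EB$ as $n\to\infty$.

An equal split shows that $\mathrm{OPT}\ge n\min(1,\mathbb EB\,\mathbb ER)$ on every profile in the support. Since $B_i\le e^L$, statement 1 holds for large $n$.

**Step 3: a bound for one bidder.** Fix a bidder and the other reports. Write $v(B,R)$ and $p(B,R)$ for her outcome. For real $t$, define
$$G_R(t)=e^{-t}\big(p(e^t,R)-v(e^t,R)\big),\qquad X(t)=e^{-t}\,v(e^t,r_1).$$
We claim that
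$$\int\!\!\int_0^LG_R(t)\,dt\,d\nu(R)\le L+M(r_2).\tag{7}$$

Truthfulness gives the following four facts.

- **(a)** The function $e^tX(t)$ is non-decreasing.
- **(b)** $G_{r_0}(t)\le1-X(t)$, since type $(e^t,r_0)$ can afford the outcome of $(e^t,r_1)$.
- **(c)** If $r_1\le R\le X(t)$, then $G_R(t)\le1-X(t)$, since type $(e^t,R)$ can also afford that outcome.
- **(d)** $G_{r_1}(t)\le X(t)/r_1-X(t)=\tfrac32X(t)$, by the ROI constraint.

It remains to bound $G_R$ for $R\in(r_1,r_2]$ on the set $\Omega_R=\{t\in[0,L]:X(t)<R\}$. For $t\in\Omega_R$, let
$$u(t)=\sup\{u\le t:X(u)\ge R\},$$
with $\sup\emptyset=-\infty$. By (a), a finite supremum is attained, so $u(t)<t$.

Let $p=p(e^t,R)$. If $p\le0$, then $G_R(t)\le0$. If $p>0$, then $v(e^t,R)\ge Rp$, so $G_R(t)\le(1-R)pe^{-t}$. Moreover, type $(p,r_1)$ can afford this outcome, so $X(\ln p)\ge R$. As $p\le e^t$, this gives $\ln p\le u(t)$. In both cases,
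$$G_R(t)\le(1-R)\,e^{u(t)-t}.$$

The points with $u(t)<0$ contribute at most $1$ to $\int_{\Omega_R}e^{u(t)-t}dt$. The other points form countably many disjoint intervals, on each of which $u(t)$ is the left endpoint.

Fix $h\in(0,1]$. Such an interval, of length $\ell$, contributes $1-e^{-\ell}\le\min(\ell,h)/h$. By (a), we have $Re^{-h}\le X<R$ on its initial part of length $\min(\ell,h)$. Hence
$$\int_{\Omega_R}G_R(t)\,dt\le(1-R)\Big(1+\frac1h\int_0^L\mathbf 1\big[X(t)<R\le e^hX(t)\big]\,dt\Big).$$

Integrate this against $M'(R)\,dR$, exchange the integrals, and let $h\to0$. Since $M'$ is continuous, bounded convergence yields
$$\int_{r_1}^{r_2}\!\!\int_{\Omega_R}G_R(t)\,dt\,M'(R)\,dR\le M(r_2)+\int_0^LX(1-X)M'(X)\,\mathbf 1[r_1\le X<r_2]\,dt.$$

Combine this with (b), (c) and (d), using $\nu([r_1,x])=M(x)$. The left side of (7) is then at most $M(r_2)+\int_0^LH(X(t))\,dt$, where
$$H(x)=\begin{cases}1-x+\tfrac23\cdot\tfrac32x,&x<r_1,\\[2pt](1-x)\big(1+M(x)+xM'(x)\big),&r_1\le x<r_2,\\[2pt](1-x)\big(1+M(r_2)\big),&x\ge r_2.\end{cases}$$
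By (6), $H\le1$ everywhere. This proves (7).

**Step 4: the ratio.** Feasibility gives $\mathrm{Rev}\le Q+\sum_i(p_i-v_i)$. Since types are independent, (7) gives $\mathbb E[p_i-v_i]\le C(L+M(r_2))/N$. Integration by parts gives
$$N\,\mathbb ER=r_0+r_2M(r_2)-\int_{r_1}^{r_2}M(x)\,dx.$$
Writing $J=\int_{r_1}^{r_2}(1+M(x))\,dx$, we obtain
$$\frac{\mathbb E[\mathrm{Rev}]}{n\,\mathbb EB}\le\mathbb ER+\frac{1+M(r_2)/L}{N}=r_2+\frac{0.6-J+r_0+M(r_2)/L}{N}.$$

Finally,
$$J=K\ln\frac{r_2}{r_1}+\sum_{k\ge1}\frac{r_2^k-r_1^k}{k^2}>0.0952+0.5053=0.6005,$$
where the first fifteen terms of the positive series already exceed $0.5053$.

Choose $r_0$ and $L$ with $r_0+M(r_2)/L\le0.0001$. Then $\mathbb E[\mathrm{Rev}]\le(r_2-0.0004/N)\,n\,\mathbb EB$. By Step 2, statement 2 holds with $\rho=0.737-0.0002/N$ for all sufficiently large $n$. ∎
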